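# A Single Attribute Gives Shallow Sigmoid Networks Superlinear VC Dimension

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feed Forward Neural Network, VC Dimension, Sigmoid Networks, Rule of Signs, Davenport–Schinzel Sequences

## ABSTRACT

Pinto and Gopalan size the hidden layer of a sigmoid network using the fact that its VC dimension is at least that of the threshold network of the same shape. This paper asks whether, with one hidden layer, that comparison loses only a constant factor. The loss turns out to be unbounded, even for data with a single attribute. On the real line, $m$ threshold units have VC dimension $m+1$. We prove that $m$ logistic units have VC dimension $\Omega(m\,\alpha(m))$, where $\alpha$ is the inverse Ackermann function. In particular, no bound linear in $m$ holds for the number of real zeros of a sum of $m$ sigmoids. The same is true for tanh, softplus, SiLU and ELU. For ELU we also lower the known bound on sign changes from $O(m^2)$ to $O(m\log m)$, which determines its VC dimension up to a logarithmic factor.

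## 1. INTRODUCTION

The width bounds of Pinto and Gopalan [1] come from one chain of inequalities, their equation (12). Its middle link says that a threshold network has dimension at most that of the corresponding sigmoid network. Their upper limit on the width is then computed from the threshold network alone, for more than eight attributes.

This raises a question. Can one hidden layer of standard sigmoids ever exceed one hidden layer of threshold units in VC dimension by more than a constant factor?

A single attribute looks like the least promising case. Each unit is monotone, the network has $3m+1$ parameters, and one expects a rule of signs allowing only $O(m)$ zeros. We show that there is no such rule, and that the extra zeros are flexible enough to shatter a sample.

### 1.1 Literature Review

In 1989 Baum and Haussler [2] bounded the VC dimension of threshold networks with $W$ weights by $O(W\log W)$. In 1993 Sakurai [3] attained this order with one hidden layer and many inputs. In 1992 Sontag [4] showed that sigmoids at least double several measures of the capacity of a hidden layer, and that contrived sigmoids can have infinite VC dimension.

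For the standard sigmoid, Koiran and Sontag [5] obtained $\Omega(W^2)$ in 1997, using growing depth. In the same year Karpinski and Macintyre [6] proved an upper bound which is $O(m^4)$ for our networks. In 2026 Li, Reichman, Williams and Wu [7] separated sigmoid from threshold circuits on particular Boolean functions.

In one variable, rules of signs give linear VC bounds for sparse polynomials [8] and for Gaussian units of equal width [9]. In 2018 Goebbels [10] treated uniformly scaled units and noted that general ELU sums have $O(m^2)$ zeros. In 2026 Gharesifard [11] gave weight-independent bounds on zeros for a class of smooth activations. We know of no earlier superlinear lower bound for one input, one hidden layer and a standard activation.

Our source of superlinearity is geometric. In 1986 Hart and Sharir [12] showed that the upper envelope of $p$ segments has $O(p\,\alpha(p))$ pieces, and in 1988 Wiernik and Sharir [13] showed that this is attained. Section 2.3 adapts Shor's version of their construction, presented in [14, Section 7.2]. The fans and the double induction come from there. We add the blocks, which are needed to pass from one long sign pattern to all sign patterns. Covering a labelling by sets on which it is constant is an idea familiar from Eisenstat and Angluin [15].

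### 1.2 Overview of the paper

Section 2 converts segments into hidden units, constructs the sample, and proves the lower and upper bounds (Theorems 2.4 and 2.5). Section 3 compares activations. Section 4 discusses the cause of the gain, and Section 5 lists what remains open.

## 2. METHOD

### 2.1 Background

A network with one input, activation $\varphi$ and width $m\ge1$ computes

$$f(x)=c_0+\sum_{i=1}^m c_i\,\varphi(w_ix+\theta_i) \qquad (1)$$

with arbitrary real parameters. As in [1], a *state* of a finite sample $E\subset\mathbb R$ is a subset $S\subset E$. The network *identifies* $S$ if $f>0$ on $S$ and $f\le0$ on $E\setminus S$. This corresponds to the threshold output unit in [1, (11)], for which the tolerance $\varepsilon$ of [1] plays no role.

The VC dimension $D_\varphi(m)$ is the largest size of a sample whose states can all be identified at width $m$. Such a sample is *shattered*.

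For a function $g$ on an interval $J$, let $Z(g;J)$ be its number of sign changes. This is the largest $z$ for which there are $x_0<\dots<x_z$ in $J$ with $g(x_{i-1})g(x_i)<0$ for all $i$. Let $Z_\varphi(m)$ be the supremum of $Z(f;\mathbb R)$ over the networks (1). Identifying the alternating state and lowering $c_0$ slightly shows that

$$D_\varphi(m)\le Z_\varphi(m)+1. \qquad (2)$$

We say that $\varphi$ has an *exponential tail* if there are $\varphi_0\in\mathbb R$, $\kappa>0$, $C\neq0$ and $q\in\{0,1\}$ such that

$$\frac{\varphi(z)-\varphi_0}{|z|^q e^{\kappa z}}\longrightarrow\begin{cases}C,& z\to-\infty,\\ 0,& z\to+\infty.\end{cases} \qquad (3)$$

With $q=0$ this covers:

- the logistic function $\sigma(z)=1/(1+e^{-z})$, tanh, and softplus $\ln(1+e^z)$;
- ELU, equal to $e^z-1$ for $z<0$ and $z$ otherwise;
- the Laplace sigmoid, equal to $e^z/2$ for $z<0$ and $1-e^{-z}/2$ otherwise.

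With $q=1$ it covers SiLU, $z\sigma(z)$.

Finally, put $A_0(t)=t+1$ and $A_{l+1}(t)=A_l^{(t)}(t)$, where the superscript denotes iteration. For $t\ge1$ these functions are nondecreasing in both $l$ and $t$, and $A_2(t)=2^tt$. The inverse Ackermann function is

$$\alpha(m)=\min\{l\ge1: A_l(l)\ge m\}.$$

It tends to infinity with $m$.

### 2.2 Exponential Tail based Approach

The identity $\sigma(z)=e^z\sigma(-z)$ says that a logistic unit is also an exponential multiplied by a switch. If all units have nearly the same large weight, the common part of the exponentials factors out without changing the sign. What remains is a sum of arbitrary exponentials, each of which can be switched off at a chosen point.

Write $(u)_+^q$ for $u^q$ if $u>0$ and for $0$ otherwise. For $I=[a,b]$ with $a<b$, define the window

$$\omega_I(x)=\begin{cases}(b-x)_+^0-(a-x)_+^0,& q=0,\\[2pt] (b-x)_+^1-2\left(\tfrac{a+b}2-x\right)_+^1+(a-x)_+^1,& q=1.\end{cases}$$

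It is positive in the interior of $I$ and zero outside $I$.

**Result 2.1**

*Let $\varphi$ have an exponential tail, and let $G(x)=\sum_{s=1}^p\gamma_se^{\beta_sx}\omega_{I_s}(x)$ with real $\gamma_s,\beta_s$. Let $E$ be a finite set containing no end of any $I_s$. Then some network of width $3p$ has the sign of $G$ at every point of $E$ where $G\ne0$.*

**Proof:**

Invertible affine changes of the argument and value of $\varphi$ do not change the class (1). So assume $\varphi_0=0$ and $C=\kappa=1$. Given $\beta$ and $t$, put $z=(\Lambda+\beta)(x-t)$ and consider the single unit

$$U_\Lambda(x)=\Lambda^{-q}e^{(\Lambda+\beta)t}\varphi(z).$$

By (3), for $x\ne t$ and $\Lambda\to\infty$,

$$e^{-\Lambda x}U_\Lambda(x)=e^{\beta x}\Lambda^{-q}e^{-z}\varphi(z)\longrightarrow e^{\beta x}(t-x)_+^q. \qquad (4)$$

If $q=1$, this also holds at $x=t$.

The function $G$ is a linear combination of at most $3p$ such limits. The same combination of units, with a common $\Lambda$, is a network $f_\Lambda$ with $e^{-\Lambda x}f_\Lambda(x)\to G(x)$ on $E$. Take $\Lambda$ large. ∎

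### 2.3 Structuring the Sample with Fans of Segments

A *segment* $s$ is an affine function $\ell_s$ restricted to a compact interval $I_s$ of positive length. Its height outside $I_s$ is taken to be $-\infty$. Within a family of segments, a subfamily is *on top at $x$* if each of its members has finite height at $x$ and is strictly higher there than every nonmember.

Fix an integer $\Delta\ge2$. Let $k\ge0$ and $j\ge1$ be integers and let $Q>1$. A *$(k,j,Q)$-system* consists of

- a finite family of segments, partitioned into *fans* of $j$ segments each;
- a finite sample $E\subset\mathbb R$;
- for each $x\in E$, a *block* $B_x$ of $\Delta$ segments.

These must satisfy the following conditions.

i. The segments of a fan share their left endpoint, called the *apex*, and the fan is on top at the abscissa of its apex. Its slopes $-\lambda_1>\dots>-\lambda_j$ satisfy $\lambda_{i+1}-\lambda_1\ge Q(\lambda_i-\lambda_1)$ for $1\le i<j$.

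ii. Each block $B_x$ is on top at $x$, and no point of $E$ is an end of any $I_s$.

iii. Each segment belongs to $B_x$ for exactly $k$ points $x$.

iv. Two distinct segments occur together at most once in the list of all fans and all blocks.

Define $F_0(j)=1$ and, for $k\ge1$,

$$F_k(0)=\Delta,\qquad F_k(j)=\mu\,F_{k-1}(\mu)\quad\text{where }\mu=F_k(j-1). \qquad (5)$$

For $k\ge1$ these numbers are multiples of $\Delta$.

**Theorem 2.2**

*For all $k\ge0$, $j\ge1$ and $Q>1$ there is a $(k,j,Q)$-system with exactly $F_k(j)$ fans.*

**Proof:**

For $k=0$, take one fan and an empty sample. For $k\ge1$ we use induction on $k$ and, within it, on $j$.

*The two ingredients.* Put $\mu=F_k(j-1)$. If $j\ge2$, let $\mathcal P$ be a $(k,j-1,Q)$-system with $\mu$ fans. Its apexes have distinct abscissas, since two fans cannot both be on top at one point. If $j=1$, let $\mathcal P$ consist of $\mu=\Delta$ apexes with distinct abscissas, with empty fans and an empty sample.

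After an increasing affine change of $x$, all of $\mathcal P$ lies over $(0,1)$. Write its apexes as $(p_i,h_i)$ with $p_1<\dots<p_\mu$, and put $g=\min_i(p_{i+1}-p_i)$.

Let $\mathcal R$ be a $(k-1,\mu,2/g)$-system with $F_{k-1}(\mu)$ fans. Subtract $Lx$ from all its segments, which preserves i–iv. We shall first choose $L$ large and then choose a scale $\delta>0$ small.

*The construction.* Treat each fan of $\mathcal R$ as follows. Let its apex be $(x_0,y_0)$ and its slopes be $-(L+\lambda_i)$ for $1\le i\le\mu$. Introduce local coordinates $(u,v)$ by $x=x_0+\delta u$ and $y=y_0+\delta v$. Slopes are the same in both coordinate systems.

Place a copy of $\mathcal P$, with its sample and blocks, in the local coordinates. Replace the $i$-th segment of the fan by the parallel segment

$$v_i(u)=h_i-(L+\lambda_i)(u-p_i),$$

which starts at $u=p_i$ and ends at the same abscissa as before. This segment keeps its old block memberships. It leaves its old fan and joins the $i$-th fan of the copy.

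For $l=\Delta,2\Delta,\dots,\mu$, add a sample point at

$$u_l=L\tau_l,\qquad \tau_l=\frac{g}{2(\lambda_l-\lambda_1)},$$

with block $\{v_{l-\Delta+1},\dots,v_l\}$. These points are well defined and distinct, because $l\ge2$ and the $\lambda_i$ increase strictly.

*Choice of $L$.* For now compare only the segments of one copy and the corresponding $v_i$.

Let $u$ be an apex abscissa or a sample point of $\mathcal P$. If $u<p_i$, then $v_i$ has not started at $u$. If $u>p_i$, then $v_i(u)\to-\infty$ as $L\to\infty$. The case $u=p_i$ occurs only at the $i$-th apex, where $v_i(u)=h_i$. So for large $L$ the enlarged fans and the blocks of the copy are on top where required. The slope condition in i also holds for the enlarged fans when $L$ is large.

For large $L$ we have $u_l>1$, so at $u_l$ the copy has ended and all the $v_i$ have started. Their heights are

$$v_i(u_l)=-(L+\lambda_1)u_l+L\rho_i+(h_i+\lambda_ip_i),\qquad \rho_i=p_i-(\lambda_i-\lambda_1)\tau_l.$$

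The first term is independent of $i$, and the last is independent of $L$.

For $i\le l$ we have $p_i-g/2\le\rho_i\le p_i$, so $0<p_1=\rho_1<\dots<\rho_l$. For $i>l$, condition i for $\mathcal R$ gives $(\lambda_i-\lambda_1)\tau_l\ge1$, so $\rho_i<0$. Hence for large $L$ the new block is on top at $u_l$. Fix one $L$ that works for all fans of $\mathcal R$.

*Choice of $\delta$.* As $\delta\to0$, each copy and its new sample points shrink to the corresponding apex $(x_0,y_0)$. All the finite heights just compared are $y_0+O(\delta)$. Each segment of $\mathcal R$ has had its line and its left end moved by $O(\delta)$.

By i, a segment from another fan of $\mathcal R$ either was strictly below $y_0$ at $x_0$, or had a closed interval missing $x_0$. For small $\delta$ it therefore does not disturb the comparisons above. The other copies lie near other abscissas and do not disturb them either.

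The new sample points approach $x_0$ strictly from the right. For small $\delta$ they precede the right ends of the corresponding $v_i$ and avoid all ends of segments. The old sample points of $\mathcal R$ were not ends of segments, so the copies avoid them and their strict inequalities persist. This proves i and ii.

*The combinatorial conditions.* A segment of a copy lies in $k$ blocks. A segment of $\mathcal R$ lies in $k-1$ old blocks and one new block. This proves iii.

Condition iv is inherited within each copy, and segments of different copies never occur together. The new blocks partition the discarded fans of $\mathcal R$, so iv holds for two segments of $\mathcal R$. A segment of $\mathcal R$ and a segment of a copy can occur together only in one enlarged fan.

The number of fans is $\mu F_{k-1}(\mu)=F_k(j)$. ∎

**Result 2.3**

*If $k\ge1$ and $\Delta=2^{k+1}$, then $F_k(1)\le A_{2k+2}(2k+2)$.*

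**Proof:**

Put $\Phi_i(t)=tF_i(t)\ge t$. By (5), $F_i(j)=\Phi_{i-1}^{(j)}(\Delta)$ for $i\ge1$. We claim that $\Phi_i(t)\le A_{2i+1}(t)$ for all $t\ge\Delta$.

This is clear for $i=0$. If it holds for $i-1$, then $F_i(t)\le A_{2i-1}^{(t)}(t)=A_{2i}(t)$. Since $A_{2i}(s)\ge A_2(s)\ge s^2$,

$$\Phi_i(t)\le A_{2i}(t)^2\le A_{2i}(A_{2i}(t))\le A_{2i+1}(t).$$

This proves the claim. As $\Delta\le A_{2k+1}(2k+2)$, we obtain

$$F_k(1)=\Phi_{k-1}(\Delta)\le A_{2k+1}^{(2)}(2k+2)\le A_{2k+2}(2k+2).\qquad∎$$

### 2.4 Lower Bound on the Dimension

We use the Sauer–Shelah lemma [16]: a family of subsets of an $r$-point set with VC dimension at most $d$ has at most $\sum_{i\le d}\binom ri$ members.

**Theorem 2.4**

*If $\varphi$ has an exponential tail, then for every $m\ge1$*

$$Z_\varphi(m)+1\ \ge\ D_\varphi(m)\ \ge\ \frac{m\,\alpha(m)}{4000}.$$

**Proof:**

The first inequality is (2).

Constants shatter one point, and Result 2.1 with disjoint windows shatters $\lfloor m/3\rfloor$ points. Thus $D_\varphi(m)\ge m/5$, which settles the case $\alpha(m)\le12$.

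Otherwise put $k=\lfloor(\alpha(m)-3)/2\rfloor$ and $\Delta=2^{k+1}$. Then $k\ge5$ and $k\ge\alpha(m)/3$. Since $2k+2<\alpha(m)$, Result 2.3 gives $N:=F_k(1)<m$.

*The sample.* Theorem 2.2 gives a $(k,1,2)$-system with $N$ segments, and hence $kN/\Delta$ sample points. Place $\lfloor m\Delta/(48N)\rfloor\ge1$ translates of it over disjoint intervals. Their union satisfies ii–iv. It has a sample $E$ of size $r$ and $r\Delta/k$ segments, where

$$km/96\le r\le km/48. \qquad (6)$$

*A random state.* Choose $S\subset E$ uniformly. Label the points of $S$ by $+1$ and the others by $-1$. Call a segment $s$ *pure* if the $k$ points whose blocks contain it all have the same label $y_s$. Call $x\in E$ *covered* if $B_x$ contains a pure segment.

Each segment is pure with probability $2^{1-k}$, so the expected number of pure segments is $4r/k$.

By iv, two segments of $B_x$ share no other block. Given the label of $x$, the $\Delta$ segments of $B_x$ are therefore pure independently. So $x$ is uncovered with probability $(1-2^{1-k})^\Delta\le e^{-4}$.

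Apply Markov's inequality twice, noting that $13e^{-4}<1/4$. At least half of all states have at most $16r/k\le m/3$ pure segments and at most $r/13$ uncovered points.

*The network.* For such a state put

$$G(x)=\sum_{s\text{ pure}}y_s\,e^{T\ell_s(x)}\,\omega_{I_s}(x).$$

Let $x$ be covered. Every pure segment in $B_x$ carries the label of $x$, and its window is positive at $x$. Every other pure segment either has zero window at $x$ or is strictly lower than all of $B_x$. Hence for large $T$, the sign of $G$ is correct at every covered point.

By Result 2.1, a network of width $m$ identifies a state differing from $S$ in at most $r/13$ points.

*Counting.* The binary entropy of $1/13$ is less than $0.4$, so

$$V:=\sum_{i\le r/13}\binom ri\le2^{0.4r}.$$

Each identifiable state is within distance $r/13$ of exactly $V$ states. So at least $2^{r-1}/V\ge2^{0.6r-1}$ states are identifiable. This exceeds $V$, because $r>5$. The Sauer–Shelah lemma and (6) give

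$$D_\varphi(m)>\frac r{13}\ge\frac{km}{1248}\ge\frac{m\,\alpha(m)}{3744}.\qquad∎$$

### 2.5 Upper Bound for Piecewise Exponential Activations

Write $\partial$ for differentiation. Call a continuous $\varphi$ *piecewise exponential of order $d$* if, on each of the half-lines $z<0$ and $z>0$, it solves $\chi(\partial)\varphi=0$. Here $\chi$ is one polynomial of degree $d$ with only real roots and with $\chi(0)=0$.

ELU has order 3, with $\chi(X)=X^2(X-1)$. So does the Laplace sigmoid, with $\chi(X)=X(X^2-1)$.

Counting zeros separately between consecutive breakpoints gives a quadratic bound. We instead merge neighbouring pieces along a balanced tree.

**Theorem 2.5**

*If $\varphi$ is piecewise exponential of order $d$, then*

$$D_\varphi(m)\le Z_\varphi(m)+1\le(m+1)\big(1+d\lceil\log_2(m+1)\rceil\big).$$

**Proof:**

A finite sequence of strict sign changes survives small perturbations. So we may assume that all $w_i\neq0$, that the breakpoints $t_i=-\theta_i/w_i$ are distinct, and that the points witnessing the sign changes avoid them. The breakpoints cut $\mathbb R$ into $m+1$ open *cells* $K$, and

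$$Z(f;\mathbb R)\le m+\sum_K Z(f;K). \qquad (7)$$

For smooth $g$ and real $\beta$, the mean value theorem applied to $e^{-\beta x}g$ gives

$$Z(g;J)\le Z((\partial-\beta)g;J)+1. \qquad (8)$$

Let $L_i=\chi(\partial/w_i)$. Up to a nonzero constant, this is a product of $d$ operators of the form in (8). It annihilates constants and both pieces of the $i$-th unit. The operators $L_i$ commute.

Let $J$ be an open interval made up of $c$ consecutive cells and the $c-1$ breakpoints between them. Let $L_J$ be the product of the $L_i$ with $t_i\in J$. Across $t_i$, the formula for $f$ changes by a function annihilated by $L_i$. Hence $L_Jf$ agrees with a single real analytic function $g_J$ on all cells of $J$. We claim that

$$\sum_{K\subset J}Z(f;K)\le Z(g_J;J)+dc\lceil\log_2c\rceil. \qquad (9)$$

For $c=1$ this is an equality. Otherwise split $J$ at a breakpoint into $J'$ and $J''$, with $c'=\lceil c/2\rceil$ and $c''=\lfloor c/2\rfloor$ cells.

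On $J'$, the function $g_J$ is obtained from $g_{J'}$ by applying $dc''$ first-order factors. On $J''$ it is obtained from $g_{J''}$ by applying $dc'$ such factors. By (8),

$$Z(g_{J'};J')+Z(g_{J''};J'')\le Z(g_J;J')+Z(g_J;J'')+dc\le Z(g_J;J)+dc.$$

Both $\lceil\log_2c'\rceil$ and $\lceil\log_2c''\rceil$ are at most $\lceil\log_2c\rceil-1$, so (9) follows by induction.

For $J=\mathbb R$ the operator $L_J$ annihilates every unit and the constant $c_0$, so $g_J=0$. Combining (2), (7) and (9) proves the theorem. ∎

## 3. RESULTS

For comparison, we record the standard linear bounds.

**Result 3.1**

*Threshold units have $D_\varphi(m)=m+1$. Arctangent units, and units given by the Gaussian distribution function, have $D_\varphi(m)\le2m$. Logistic networks with $w_1=\dots=w_m$ have VC dimension at most $m+1$.*

**Proof:**

Each threshold unit changes value at most once, so there are at most $m$ sign changes. One step in each gap fits arbitrary values on $m+1$ points.

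For the arctangent, $f'$ is a rational function with positive denominator and numerator of degree at most $2m-2$.

For Gaussian units, perturb the weights so that the $|w_i|$ are distinct and nonzero. A nontrivial linear combination of $m$ Gaussian densities with distinct variances has at most $2m-2$ zeros [17]. In both cases (8) gives $Z(f;\mathbb R)\le2m-1$.

A logistic network with common weight $w$ is a rational function of $e^{wx}$, with positive denominator and numerator of degree at most $m$.

In each case, apply (2). ∎

**TABLE 1**
VC DIMENSION WITH ONE ATTRIBUTE AND WIDTH $m$

| Hidden units | VC dimension | Source |
|---|---|---|
| Threshold | $m+1$ | Result 3.1 |
| Logistic, equal hidden weights | at most $m+1$ | Result 3.1 |
| Arctangent, Gaussian distribution function | at most $2m$ | Result 3.1 |
| Logistic, tanh | $\Omega(m\,\alpha(m))$ and $O(m^4)$ | Theorem 2.4 and [6] |
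| Softplus, SiLU | $\Omega(m\,\alpha(m))$ | Theorem 2.4 |
| ELU, Laplace sigmoid | $\Omega(m\,\alpha(m))$ and $O(m\log m)$ | Theorems 2.4 and 2.5 |

In terms of network size, a threshold layer needs width $r-1$ to identify all states of any $r$ points on the line. For suitable samples, a logistic layer needs only $O(r/\alpha(r))$. This follows from Theorem 2.4, since $\alpha(m)\ge\alpha(r)-1$ when $m\ge\sqrt r$ and $r$ is large.

The gain also appears when the output is linear and must reproduce the labels with no error.

**Result 3.2**

*If $\varphi$ is continuous and has an exponential tail, some network (1) takes exactly the values $1,0,1,0,\dots$ on an increasing sequence of at least $m\,\alpha(m)/4000-1$ points.*

**Proof:**

Take a shattered sample $x_1<\dots<x_r$ from Theorem 2.4 and identify the alternating state. After shifting and scaling the output, $f(x_i)>1$ for odd $i$ and $f(x_i)<0$ for even $i$. By continuity, $(x_i,x_{i+1})$ contains a point where $f=1$ and a point where $f=0$. Choose the first kind for odd $i$ and the second for even $i$. ∎

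## 4. DISCUSSION

Table 1 shows that smoothness alone does not produce the gain. The logistic and Gaussian distribution functions are often treated as interchangeable, yet their networks have VC dimensions of different orders. The proof uses only the tail condition (3).

The dependence on the hidden weights is abrupt. Equal weights give dimension at most $m+1$. The networks in Theorem 2.4 have weights $\Lambda+\beta_s$, with $\Lambda$ chosen last and as large as desired. So the lower bound holds even if the ratio of any two hidden weights must lie within $1\pm\eta$, for any $\eta>0$.

The rate $m\,\alpha(m)$ is the limit of this construction. As long as the highest segment decides the sign, the envelope bound of [12] allows no more sign changes. A larger lower bound would need a different mechanism, such as cancellation among exponentials of comparable size.

## 5. CONCLUSION

One hidden layer of standard sigmoids can exceed a threshold layer of the same width in VC dimension by an unbounded factor, and one attribute is enough. The number of sign changes of such a network is not bounded by any constant multiple of its number of parameters.

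The result is asymptotic and uses specially spaced samples, so it does not recommend a width for a practical dataset. It shatters with a threshold output. For a linear output confined to within $\varepsilon$ of the labels, we obtain only the single state of Result 3.2. The exact order also remains undetermined. It lies between $m\,\alpha(m)$ and $m\log m$ for ELU, and we have not improved the upper bound for the logistic function.
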